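# The Angle of Gradient Conflict in Wide Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Cone Gradient Descent (DCGD) and related methods train physics-informed neural networks (PINNs) by correcting the conflict between the gradients of the PDE residual loss and the boundary loss. We determine how large this conflict becomes, for linear equations in the infinite-width (kernel) regime. Consider a Poisson or nonresonant Helmholtz Dirichlet problem on a smooth bounded domain, with a smooth source and an isotropic kernel of Sobolev order $s$. If the boundary data have a power-law spectrum and are rougher than the kernel, then along gradient descent the cosine of the angle between the two gradients converges to
$$-\sqrt{1-\Gamma(s)^2/\Gamma(2s-1)}.$$
The limit does not depend on the domain, the data, or the fixed loss weights. For two-layer ReLU³ networks in the plane, with uniformly distributed directions and biases, it is about $-0.953$. For the corresponding tanh kernel on the disk, with a jump in the boundary data, the gradients become antiparallel, and on average this happens along DCGD itself. We also show that the largest possible conflict angle determines the worst-case number of steps needed to reduce the parameter error by adaptive loss weighting and DCGD, with stable steps and no momentum.

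## 1 Introduction

Physics-informed neural networks (PINNs) [1] solve a partial differential equation (PDE) by fitting a network to two losses, one for the equation and one for the boundary condition. The method is easy to set up but often hard to train, even on linear equations [2, 3, 4].

Many remedies act on the two gradients, by rescaling them [3, 4] or by removing their conflicting components [5, 6, 7]. Hwang and Lim [6] gave this approach a geometric basis. Let $\phi$ be the angle between the gradients, and let $R$ be the norm of the residual gradient divided by that of the boundary gradient. They showed that a gradient step increases one loss to first order exactly when $\min(R,1/R)<-\cos\phi$. Their method, DCGD, avoids this by choosing the update in a sector of opening $\pi-\phi$.

This theory takes $\phi$ and $R$ as given. It does not say which values they take in a PINN, or whether those values come from the equation, the domain, the loss weights, or the network. It therefore cannot tell whether conflict is a defect that better tuning would remove.

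In this paper, we answer these questions for linear PINNs in the kernel regime. For Laplace-type Dirichlet problems and isotropic kernels of order $s$, every late step at which gradient descent is still making progress satisfies
$$\phi\approx\pi-\alpha_s,\qquad R\approx\cos\alpha_s,\qquad\text{where}\quad \sin^2\alpha_s=\frac{\Gamma(s)^2}{\Gamma(2s-1)}.\tag{1}$$
Thus the smoothness of the network alone sets both numbers, and training approaches the threshold $R=-\cos\phi$ of [6]. The angle $\alpha_s\sim2^{1-s}(\pi s)^{1/4}$ is exponentially small in $s$.

We then treat tanh networks. For a two-layer kernel on the disk with discontinuous data, the sector closes on average along DCGD. For deep networks with a Gaussian first layer, and a flat boundary through the origin, its worst-case opening is zero for the planar Helmholtz and convection equations. Finally, a worst-case opening $\alpha$ costs order $\alpha^{-2}$ steps in parameter error, under the best adaptive reweighting of the two losses with stable steps and no momentum.

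## 2 Preliminaries

**Notation.** We write $P_r,P_b$ for the orthogonal projections onto subspaces $V_r,V_b$, and $\rightharpoonup$ for weak convergence. The norm of $H^\sigma(\mathbb R^d)$ is $\|u\|_\sigma=\|(1-\Delta)^{\sigma/2}u\|_{L^2}$. The space $H^{-s}_{\bar\Omega}$ consists of the elements of $H^{-s}(\mathbb R^d)$ supported in $\bar\Omega$. For smooth $\Omega$ it is the dual of $H^s(\Omega)$, and $C_c^\infty(\Omega)$ is dense in it [24, Ch. 3]. The operator $\Lambda=(1-\Delta_{\partial\Omega})^{1/2}$ has eigenvalues $\mu_j$ and orthonormal eigenfunctions $e_j$. Constants $c,C>0$ may change from line to line.

**Related Works.** Loss balancing [3, 4] and gradient surgery [5, 6, 7] are the main first-order strategies for PINNs. Convergence results for non-conflicting directions [6, 8] apply to general smooth objectives and do not use the PDE.

Gradient alignment in PINNs is studied in [9]. Luo et al. [10] explain the negative sign of the inner product through the geometry of the low-residual set, which is the earlier idea closest to ours. Xiao et al. [11] observe conflict at almost every step of plain SGD on several benchmarks, while Kong et al. [12] observe near-orthogonality for wide networks trained with Adam. Ill-conditioning of the PINN loss is analyzed in [13, 14, 15]. To our knowledge, the value of the angle during training has not been computed before.

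We use several classical ideas. Angles between subspaces govern alternating projections [16] and optimal block scaling [17], and Theorem 3.2 adapts that principle to adaptive methods. Lemma B.1 is a Wiener–Hopf computation from prediction theory [18]. The link between ReLU powers, the Radon transform and Sobolev norms comes from [19, 20], and the kernel limit from [21, 22].

**Physics-Informed Neural Networks.** Let $\Omega\subset\mathbb R^d$ be bounded and let $\mathcal N$ be a linear differential operator. We solve $\mathcal Nu=f$ in $\Omega$ and $u=g$ on $\partial\Omega$. In the kernel regime, the network is
$$u_\theta(x)=\langle\theta,\Phi(x)\rangle,\qquad\theta\in\Theta,$$
where $\Theta$ is a separable Hilbert space and $\Phi$ is the tangent feature map. The total loss is $\mathcal L=\mathcal L_r+\mathcal L_b$, with
$$\mathcal L_r=\frac{\omega_r}2\|\mathcal Nu_\theta-f\|^2_{L^2(\Omega)},\qquad \mathcal L_b=\frac{\omega_b}2\|u_\theta-g\|^2_{L^2(\partial\Omega)},\qquad\omega_r,\omega_b>0.$$
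Let $L$ be the norm of its Hessian. Training always starts at $\theta_0=0$.

Our main example is the *two-layer model* with activation $\sigma$:
$$\Phi(x)=\big(\sigma(w\cdot x+b),\ a\,\sigma'(w\cdot x+b)\,(x,1)\big)\in L^2(a,w,b).\tag{2}$$
Here $a\in\{\pm1\}$, $w\in S^{d-1}$ and $b\in[-b_0,b_0]$ are independent and uniform, and $b_0>\max_{\bar\Omega}|x|$.

Let $\phi_t$ be the angle between $\nabla\mathcal L_r(\theta_t)$ and $\nabla\mathcal L_b(\theta_t)$, and let $R_t=\|\nabla\mathcal L_r(\theta_t)\|/\|\nabla\mathcal L_b(\theta_t)\|$. DCGD [6] takes steps $\theta_{t+1}=\theta_t-\lambda\mathbf d_t$ with $\mathbf d_t$ in the sector $\mathbf G_t$. The edges of this sector are the projections of $\nabla\mathcal L$ onto $(\nabla\mathcal L_r)^\perp$ and $(\nabla\mathcal L_b)^\perp$, and its opening is $\pi-\phi_t$.

The *Projection* and *Average* rules keep $\nabla\mathcal L$ when it conflicts with neither gradient. Otherwise they use the nearest point of $\mathbf G_t$ and the mean of the two edges, respectively. The *Center* rule projects $\nabla\mathcal L$ onto the bisector of the gradients. If a gradient vanishes, we set $\phi_t=0$ and $\mathbf d_t=\nabla\mathcal L$.

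These three rules and plain gradient descent all have the form $\mathbf d=c_r\nabla\mathcal L_r+c_b\nabla\mathcal L_b$, with
$$c_r,c_b\ge\tfrac12,\qquad\|\mathbf d\|^2\le\langle\mathbf d,\nabla\mathcal L\rangle,\qquad\sum_{i=r,b}\|c_i\nabla\mathcal L_i\|^2\le2\sum_{i=r,b}\|\nabla\mathcal L_i\|^2.\tag{3}$$
This is checked in Appendix A.

## 3 Conflicting Gradients and the Limits of Loss Balancing

Whatever the data and the weights, each gradient lies in a fixed subspace. This section shows why the angle between the two subspaces matters for training.

**Definition 3.1 (Aperture).** Let $V_r$ be the closed span of $\{\mathcal N\Phi(x):x\in\Omega\}$, and let $V_b$ be the closed span of $\{\Phi(x):x\in\partial\Omega\}$. The *aperture* $\alpha\in[0,\pi/2]$ is defined by
$$\sin\alpha=\inf\{\operatorname{dist}(v,V_r):v\in V_b,\ \|v\|=1\}.$$
For a finite set $X$ of interior and boundary collocation points, define $V_r^X,V_b^X,\alpha_X$ in the same way.

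Since $\nabla\mathcal L_r\in V_r$ and $\nabla\mathcal L_b\in V_b$, we always have $\phi_t\le\pi-\alpha$. Moreover, $\alpha_X$ decreases to $\alpha$ along nested sets that become dense in $\Omega$ and in $\partial\Omega$.

Call an algorithm a *balancing method* if each of its steps has the following form.

1. It replaces each loss by any positive semidefinite quadratic form in that loss's own residuals on $X$. The forms may depend on the whole history.
2. It applies gradient descent or one of the three DCGD rules, with learning rate at most $1/(2L_t)$. Here $L_t$ is the Hessian norm of the current total loss.

This covers adaptive scalar weights, pointwise weights, subsampling, and changes of norm within each loss. The step-size condition is the one used in [6].

**Theorem 3.2.** *Let $X$ be finite with $\alpha_X>0$, and let the data on $X$ be generated by some $\theta^*\in V_r^X+V_b^X$.*

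*(i) There is $\theta^*\ne0$ such that every balancing method satisfies, for all $t$,*
$$\|\theta_t-\theta^*\|\ge(1-\alpha_X\sqrt t)\,\|\theta^*\|.$$

*(ii) There is a fixed choice of the two forms and of the learning rate such that, for all four rules and every $\theta^*$,*
$$\|\theta_t-\theta^*\|^2\le\Big(1-\frac{1-\cos\alpha_X}8\Big)^t\|\theta^*\|^2.$$

Hence the best balancing method needs order $\alpha_X^{-2}$ steps to halve the parameter error in the worst case. The aperture measures the ill-conditioning that remains after each loss has been preconditioned perfectly.

## 4 Main Results

We first estimate the aperture for networks of finite smoothness, and then find the angle that gradient descent actually produces. After that we turn to smooth activations. The proofs are in Appendix B.

### 4.1 Aperture of the Dual Cone

Write $U\theta=u_\theta$. We call the model *isotropic of order $s$* if $U:\Theta\to H^s(\Omega)$ is bounded and onto, and there is a smooth function $m>0$ such that
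$$\|U^*\nu_n\|-\|m\nu_n\|_{-s}\to0\qquad\text{whenever }\nu_n\rightharpoonup0\text{ in }H^{-s}_{\bar\Omega}.\tag{4}$$
In words, the kernel has spectral density $m(x)^2|\xi|^{-2s}$ at high frequency. Section 5 verifies this for Matérn kernels and ReLU$^k$ networks.

**Assumption 4.1.** The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is smooth and bounded. The operator $\mathcal N$ is $\Delta$ plus lower-order terms with coefficients smooth on $\bar\Omega$, and its Dirichlet problem is uniquely solvable. The model is isotropic of order $s>2+d/2$.

**Theorem 4.2.** *Under Assumption 4.1, $0<\alpha\le\alpha_s$, where $\alpha_s\in(0,\pi/2)$ is given by (1). Moreover, $\operatorname{dist}(v_n,V_r)\to\sin\alpha_s$ for every sequence of unit vectors $v_n\in V_b$ with $v_n\rightharpoonup0$.*

So all high-frequency boundary gradients make asymptotically the same angle with $V_r$.

### 4.2 Convergence Analysis

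Consider gradient descent with a fixed learning rate $\lambda\le1/L$. Define
$$E(t)=\min_\theta\big\{2\mathcal L(\theta)+\|\theta\|^2/t\big\}.$$
Gradient descent always satisfies $\mathcal L(\theta_t)+t\|\nabla\mathcal L(\theta_t)\|^2\le CE(t)$.

**Definition 4.3.** Step $t$ is *$\delta$-active* if $t\|\nabla\mathcal L(\theta_t)\|^2\ge\delta E(t)>0$.

Since $E(t)\le2\mathcal L(\theta_0)$, a step is active whenever the loss is falling by a fixed fraction of its initial value per unit of $\log t$.

**Theorem 4.4 (Universal conflict angle).** *Under Assumption 4.1, fix $f\in H^{s-2}(\Omega)$, the loss weights, and $\lambda\le1/L$. For all $\delta,\varepsilon>0$ there is $t_0$ such that, for every $g\in L^2(\partial\Omega)$, every $\delta$-active step $t\ge t_0$ of gradient descent satisfies*
$$|\phi_t-(\pi-\alpha_s)|+|R_t-\cos\alpha_s|\le\varepsilon.$$

The activity condition holds for rough data and for smooth oscillatory data. Write $g=\sum_jg_je_j$.

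**Corollary 4.5.** *In the setting of Theorem 4.4, the following hold.*

*(a) Suppose $\sum_{\mu_j\ge\kappa}g_j^2\asymp\kappa^{-2\gamma}$ for $\kappa\ge1$, where $0<\gamma<s-\frac12$. Then*
$$\mathcal L(\theta_t)\to0,\qquad\cos\phi_t\to-\cos\alpha_s,\qquad R_t\to\cos\alpha_s.$$

*(b) Suppose $\|g\|_{L^2}=1$ and $g_j=0$ unless $\kappa\le\mu_j\le2\kappa$. Fix $\eta\in(0,1)$. As $\kappa\to\infty$, we have $\cos\phi_t\to-\cos\alpha_s$ and $R_t\to\cos\alpha_s$, uniformly over such $g$ and over $\eta\le t/\kappa^{2s-1}\le1/\eta$.*

In the plane, (a) covers piecewise smooth data whose only singularity is a jump ($\gamma=1/2$) or a kink ($\gamma=3/2$). Both losses tend to zero, so the conflict does not come from a lack of capacity.

The mechanism is as follows. At boundary frequency $\kappa$, the residual penalty is stiffer than the boundary penalty by a factor of order $\kappa^3$. For any fixed weights, it eventually forces the profile $e^{-\kappa y}$ in the inward distance $y$. A smooth model must continue this profile outside the domain, which is more expensive than fitting the boundary values alone by the factor $1/\sin\alpha_s$. The residual gradient cancels every part of the boundary gradient except its component along this profile.

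### 4.3 Smooth Activations

For tanh the sector closes, and this is no longer specific to gradient descent.

**Theorem 4.6.** *Let $\Omega$ be the unit disk, $\mathcal N=\Delta$, $f\in L^2(\Omega)$, and let $\Phi$ be the model (2) with $\sigma=\tanh$. Suppose the Fourier coefficients of $g\in L^2(\partial\Omega)$ satisfy $l^{3/2}|\hat g_l|\to\infty$ along odd $l$. This holds, for example, if $g$ is piecewise smooth with exactly one jump.*

*Let $\theta_{t+1}=\theta_t-\lambda\mathbf d_t$ with $\lambda\le1/L$, where each $\mathbf d_t$ satisfies the first two conditions in (3). Then, for every $p>0$,*
$$\frac1T\sum_{t\le T}(\pi-\phi_t)^2=o\big((\log T)^{-p}\big).$$
*For plain gradient descent, $\phi_t\to\pi$, $R_t\to1$ and $\mathcal L(\theta_t)\to0$.*

The next result concerns the aperture at any depth. Consider a network $F(Wx;\vartheta)$ on $\mathbb R^2$, where $W$ has i.i.d. centered Gaussian entries independent of the other parameters $\vartheta$. Let $\Phi(x)$ be its parameter gradient, viewed as a square-integrable function of the initialization. The kernel of this model is the expected neural tangent kernel.

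**Theorem 4.7.** *Let $n\ge2$. Suppose that $\nabla_zF(z;\vartheta)$ and $\nabla_\vartheta F(z;\vartheta)$ are $C^n$ in $z$, with derivatives of orders $0,\dots,n$ bounded by a square-integrable function of $\vartheta$. Suppose that $\Phi(0),\partial_1\Phi(0),\dots,\partial_1^n\Phi(0)$ are linearly independent. Let the boundary loss, and hence $V_b$, be defined on a part of $\partial\Omega$ that includes a segment of the $x_1$-axis containing $0$. Then*
$$\sin^2\alpha\le2^{1-n}\ \text{ for }\mathcal N=\Delta+\kappa^2,\qquad \sin^2\alpha\le(1+\beta^2)^{-n}\ \text{ for }\mathcal N=\partial_2+\beta\partial_1.$$
*A tanh multilayer perceptron with nondegenerate Gaussian weights and biases satisfies the hypotheses on the network for every $n$. For such a network, $\alpha=0$.*

### 4.4 Consequences for the DCGD Framework

**Corollary 4.8.** *At the $\delta$-active steps of Theorem 4.4, as $t\to\infty$:*

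- *every direction in $\mathbf G_t$ makes an angle of at most $\alpha_s+o(1)$ with $\nabla\mathcal L$;*
- *the Projection rule changes $\nabla\mathcal L$ by $o(\|\nabla\mathcal L\|)$;*
- *the Center rule rotates $\nabla\mathcal L$ by $\alpha_s/2+o(1)$.*

At these points the conflict is severe, yet surgery has little room to change the direction of the step.

Theorem 3.2 now separates the two kinds of network. Under Assumption 4.1, a suitable balancing method converges linearly at a rate independent of the collocation set, although on fine sets the worst-case cost is at least of order $4^s/\sqrt s$. For the tanh models above, $\alpha_X\to0$. If their Gram matrices are nonsingular, so that $\alpha_X>0$, then no balancing method has a rate independent of the collocation set.

## 5 Examples

This section connects the assumptions to concrete networks. The proofs are in Appendix C.

**Proposition 5.1.** *Let $\Omega$ be smooth and bounded. A Matérn kernel with spectral density $(\tau^2+|\xi|^2)^{-s}$ is isotropic of order $s$. The model (2) with $\sigma(z)=z_+^k$ and integer $k\ge3$ is isotropic of order $s=k+(d-1)/2$.*

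**Proposition 5.2.** *Let $\Omega$ and $\mathcal N$ be as in Assumption 4.1, and let $\sigma$ be $\tanh$ or $z_+^k$ with $k\ge3$. Train all parameters of*
$$n^{-1/2}\sum_{i\le n}a_i\,\sigma(w_i\cdot x+b_i)$$
*by gradient descent on $\mathcal L$. Initialize the neurons in independent pairs $(\pm1,w,b)$, with $(w,b)$ as in (2). For each fixed $t$, the norms and the inner product of the two gradients converge almost surely, as $n\to\infty$, to those of the model (2).*

Corollary 4.5(a) therefore holds for fully trained two-layer ReLU$^k$ networks, when the width tends to infinity before the number of steps does. Table 1 evaluates the formula.

**Table 1.** Limiting conflict given by (1).

| $d$ | Activation | $s$ | $\sin^2\alpha_s$ | $\lim\cos\phi_t$ | Opening of $\mathbf G_t$ |
|---|---|---|---|---|---|
| 2 | ReLU³ | 7/2 | $15\pi/512$ | −0.953 | 17.7° |
| 2 | ReLU⁴ | 9/2 | $35\pi/4096$ | −0.986 | 9.4° |
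| 3 | ReLU³ | 4 | $1/20$ | −0.975 | 12.9° |
| 3 | ReLU⁴ | 5 | $1/70$ | −0.993 | 6.9° |

## 6 Conclusion and Discussion

We computed the angle and the magnitude ratio that enter the criterion of [6]. For Laplace-type problems with isotropic kernels, their values at late active steps depend only on the smoothness of the network. No fixed loss weighting changes them. For tanh on the disk with discontinuous data, DCGD itself is driven toward antiparallel gradients. By Theorem 3.2, overcoming a small aperture in the worst case requires leaving the class of balancing methods, for example by preconditioning the two losses jointly.

Our results concern linear PDEs in the kernel regime, and the results on trajectories use exact integrals in the losses. They do not cover feature learning, sampling noise, or Adam, so they do not describe the histograms in [6] or the observations in [12]. Theorem 4.4 makes no claim at inactive steps, and so gives no limit for a fixed smooth solution. We also leave open the exact limiting angle along DCGD for finite $s$.

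## Appendix A. Proofs for Sections 2 and 3

**Proof of (3).** Let $a_i=\|\nabla\mathcal L_i\|$. For Center,
$$c_ra_r=c_ba_b=(a_r+a_b)/2.$$
Projection and Average differ from the plain step only when $\cos\phi<0$ and, up to symmetry, $a_r<a_b|\cos\phi|$. In that case the pair $(c_ra_r,c_ba_b)$ equals
$$(a_b|\cos\phi|,\ a_b)\qquad\text{and}\qquad\tfrac12(a_r+a_b|\cos\phi|,\ a_b+a_r|\cos\phi|),$$
respectively. These formulas give the first and third conditions. The second holds because $\mathbf d$ is an orthogonal projection of $\nabla\mathcal L$, or the mean of two such projections. ∎

**Proof of Theorem 3.2.** We drop the index $X$. Let $e_t=\theta_t-\theta^*\in V_r+V_b$. At a given step the two gradients are $H_re_t$ and $H_be_t$, where $H_i\succeq0$ has range in $V_i$. Put $H=H_r+H_b$.

By (3), $\langle\mathbf d,e_t\rangle\ge\frac12\langle He_t,e_t\rangle$ and $\|\mathbf d\|^2\le\|He_t\|^2\le L_t\langle He_t,e_t\rangle$. Since $\lambda L_t\le\frac12$,
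$$\|e_t\|^2-\|e_{t+1}\|^2\ge\frac\lambda2\langle He_t,e_t\rangle\ge\lambda^2\sum_i\|H_ie_t\|^2\ge\frac12\sum_i\|\lambda c_iH_ie_t\|^2.\tag{5}$$

Choose orthonormal bases of $V_r$ and $V_b$, and let $Z$ be the matrix of their cross inner products. Then $\|Z\|=\cos\alpha$. On $V_r+V_b$, the operator $P_r+P_b$ has the same spectrum as $\begin{pmatrix}I&Z\\Z^\top&I\end{pmatrix}$. Its least eigenvalue is therefore $1-\cos\alpha$.

(i) Take $e_0$ to be a unit eigenvector for this eigenvalue, so that $\|P_re_0\|^2+\|P_be_0\|^2=1-\cos\alpha\le\alpha^2/2$. By Cauchy–Schwarz and (5),
$$|\langle e_0,e_t-e_{t+1}\rangle|\le\alpha\,\big(\|e_t\|^2-\|e_{t+1}\|^2\big)^{1/2}.$$
Summing and applying Cauchy–Schwarz again gives $1-\langle e_0,e_t\rangle\le\alpha\sqrt t$.

(ii) Weight each residual vector by the pseudoinverse of its Gram matrix. Then $H_i=P_i$ and $L_t\le2$. Apply the first inequality of (5) with $\lambda=1/4$. ∎

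## Appendix B. Proofs for Section 4

Let $N\theta=\sqrt{\omega_r}\,\mathcal Nu_\theta$ and $B\theta=\sqrt{\omega_b}\,u_\theta|_{\partial\Omega}$, as maps into $L^2$. Put
$$J=(N,B),\qquad A=N^*N,\qquad M=J^*J,\qquad Y=(\sqrt{\omega_r}f,\sqrt{\omega_b}g).$$
Then $\mathcal L=\frac12\|J\theta-Y\|^2$. The spaces $V_r,V_b$ are the closures of the ranges of $N^*,B^*$, and $Q=I-P_r$ projects onto $\ker N$.

### B.1 Boundary layers

Assumption 4.1 is in force in B.1 and B.2. By elliptic regularity [23, Ch. 2], the map $u\mapsto(\mathcal Nu,u|_{\partial\Omega})$ is an isomorphism from $H^s(\Omega)$ onto $H^{s-2}(\Omega)\times H^{s-1/2}(\partial\Omega)$. Since $U$ is onto, taking adjoints gives
$$\|N^*q+B^*r\|\asymp\|q\|_{H^{s-2}(\Omega)^*}+\|\Lambda^{1/2-s}r\|.\tag{6}$$
Hence $\alpha>0$. Also, $V_r+V_b$ is a closed direct sum, and $B^*$ extends to an isomorphism from $H^{1/2-s}(\partial\Omega)$ onto $V_b$.

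**Lemma B.1.** *On $\mathbb R$, let $D=\partial_y^2-1$ and let $\delta_0$ be the Dirac mass.*

*(i) $\|\delta_0\|_{-s}^2=2^{1-2s}/\sin^2\alpha_s$.*

*(ii) There is $\varphi$ with $\varphi,y\varphi\in H^s$, with $\varphi=e^{-y}$ on $[0,\infty)$, and with $\|\varphi\|_s^2=2^{2s-1}$.*

*(iii) $\inf\{\|\delta_0-D\psi\|_{-s}^2:\psi\in C_c^\infty(0,\infty)\}=2^{1-2s}$.*

*Proof.* (i) We have
$$\frac1{2\pi}\int(1+\eta^2)^{-s}d\eta=\frac{\Gamma(s-1/2)}{2\sqrt\pi\,\Gamma(s)}.$$
The duplication formula gives the claim. Strict log-convexity of $\Gamma$ shows that $\sin\alpha_s<1$.

(ii) For $a>0$,
$$(1-\partial_y)^{-a}v(y)=\frac1{\Gamma(a)}\int_0^\infty\tau^{a-1}e^{-\tau}v(y+\tau)\,d\tau.$$
So if $v=e^{-y}$ on $(0,\infty)$, then $(1-\partial_y)^{-a}v=2^{-a}e^{-y}$ there. Composing with integer powers of $1-\partial_y$ extends this to all real $a$. Take
$$\varphi=2^s(1-\partial_y)^{-s}(e^{-y}1_{y>0}).$$
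Its Fourier transform is $2^s(1-i\eta)^{-s}(1+i\eta)^{-1}$, which gives the remaining claims.

(iii) By duality, the infimum is the supremum of $v(0)^2/\|v\|_s^2$ over nonzero $v\in H^s$ with $Dv=0$ on $(0,\infty)$. Such a $v$ equals $v(0)e^{-y}$ there. Therefore
$$\|v\|_s^2=\|(1-\partial_y)^sv\|_{L^2}^2\ge4^sv(0)^2\int_0^\infty e^{-2y}dy=2^{2s-1}v(0)^2.$$
Equality holds for $\varphi$. ∎

Use collar coordinates $(x',y)$ near $\partial\Omega$, where $y$ is the signed inward distance. We compare the collar with the product cylinder $\mathcal C=\partial\Omega\times\mathbb R$. The two metrics agree at $y=0$, and $dx=\mathcal J\,dx'dy$ with $\mathcal J=1$ at $y=0$. Fix a cutoff $\chi(y)$ supported in the collar and equal to $1$ near $0$.

For a profile $\psi$ and $h=\sum_jh_je_j$, define
$$[\psi,h]=\sum_jh_j\,\psi(\mu_jy)\,e_j(x').$$
Since $1-\Delta_{\mathcal C}=\Lambda^2-\partial_y^2$, scaling in $y$ gives
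$$\|[\psi,h]\|_{H^\sigma(\mathcal C)}=\|\psi\|_\sigma\|\Lambda^{\sigma-1/2}h\|,\qquad(\Delta_{\mathcal C}-1)[\psi,h]=[D\psi,\Lambda^2h].$$
The single layer with density $r$ is $r\delta_{\partial\Omega}=[\delta_0,\Lambda r]$.

**Lemma B.2.** *Let $\sigma\in\mathbb R$ and $\psi,y\psi\in H^\sigma(\mathbb R)$. Let $h_n\rightharpoonup0$ in $H^{\sigma-1/2}(\partial\Omega)$, and put $W_n=[\psi,h_n]$. Then*
$$\|\chi W_n\|_{H^\sigma(\mathbb R^d)}=\|\psi\|_\sigma\|\Lambda^{\sigma-1/2}h_n\|+o(1).$$
*If $\mathcal P$ is $\Delta$ plus smooth lower-order terms, then $\mathcal P(\chi W_n)-\chi[D\psi,\Lambda^2h_n]\to0$ in $H^{\sigma-2}(\mathbb R^d)$.*

*Proof.* We have $W_n\rightharpoonup0$ in $H^\sigma(\mathcal C)$. Also $yW_n=[y\psi,\Lambda^{-1}h_n]\to0$ in norm, because $\Lambda^{-1}$ is compact.

Since the metrics agree at $y=0$,
$$\mathcal P\chi-\chi(\Delta_{\mathcal C}-1)=D_2\,y+D_1,$$
where $D_i$ is a differential operator of order $i$ with compactly supported coefficients. Rellich's theorem now gives the second claim.

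For the first claim, note that $(1-\chi')W_n\to0$ for every cutoff $\chi'$ equal to $1$ near $0$. Indeed, $(1-\chi')/y$ is a multiplier on $H^\sigma(\mathcal C)$. We may therefore shrink the support of $\chi$ at will.

For $\tau\ge1$, give each of the two spaces the norm $\|(\tau^2-\Delta)^{\sigma/2}\cdot\|_{L^2}$, using its own Laplacian. Let $0\le\chi_\epsilon\le1$ be a cutoff supported in $|y|<\epsilon$. We claim that multiplication by $\chi_\epsilon$ or $\chi_\epsilon\mathcal J^{\pm1}$, from either space to the other, has norm at most
$$1+C\epsilon+C_\epsilon/\tau.$$

First let $\sigma=2k$ with $k$ a positive integer. The operator $(\tau^2-\Delta)^k\chi_\epsilon-\chi_\epsilon(\tau^2-\Delta_{\mathcal C})^k$ is a polynomial of degree $2k$ in $\tau$ and the derivatives. Its top-degree coefficients are $O(\epsilon)$. The claim then follows from elliptic estimates and $\mathcal J=1+O(\epsilon)$. Taking adjoints gives the claim for $\sigma=-2k$, and interpolation of Hilbert scales gives it for all $|\sigma|\le2k$.

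Now take $\chi$ supported where $\chi_\epsilon=1$. The two $\tau$-norms of $\chi W_n$ agree up to the factor above. By Rellich's theorem $\chi W_n\to0$ in $H^{\sigma-1}$, so replacing $\tau$ by $1$ changes each norm by $o(1)$. Let $n\to\infty$, then $\tau\to\infty$, and then $\epsilon\to0$. ∎

**Lemma B.3.** *Let $r_n\in L^2(\partial\Omega)$ and suppose $v_n=B^*r_n\rightharpoonup0$. Then*
$$\|Qv_n\|-\sin\alpha_s\|v_n\|\to0.$$
*Moreover, for every $\varepsilon>0$ there are $q_n\in L^2(\Omega)$ with*
$$\|q_n\|\le C_\varepsilon\|\Lambda^{-3/2}r_n\|,\qquad\|v_n-N^*q_n\|\le(\sin\alpha_s+\varepsilon)\|v_n\|+o(1).$$

*Proof.* The statement is unchanged if $N$ and $B$ are multiplied by smooth positive functions. Replacing $u_\theta$ by $u_\theta/m$ and $\mathcal N$ by $m^{-1}\mathcal Nm$, we may assume $m=\omega_r=\omega_b=1$.

Extend the coefficients of $\mathcal N$ smoothly, and let $\mathcal N'$ be its formal adjoint. With $q$ extended by zero,
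$$B^*r-N^*q=U^*(r\delta_{\partial\Omega}-\mathcal N'q).$$
By (6), $r_n\rightharpoonup0$ in $H^{1/2-s}$. Put $a_n=\|\Lambda^{1/2-s}r_n\|$. By (4) and Lemma B.2,
$$\|v_n\|=\|\delta_0\|_{-s}\,a_n+o(1).\tag{7}$$

*Upper bound.* For $\psi\in C_c^\infty(0,\infty)$, put $q_n=\chi[\psi,\Lambda^{-1}r_n]$. It vanishes outside $\Omega$, and $\|q_n\|\le C_\psi\|\Lambda^{-3/2}r_n\|$. By Lemma B.2 with $\sigma=2-s$,
$$r_n\delta_{\partial\Omega}-\mathcal N'q_n=\chi[\delta_0-D\psi,\Lambda r_n]+o(1)\quad\text{in }H^{-s}.$$
This sequence is weakly null. By (4) and Lemma B.2,
$$\|v_n-N^*q_n\|=\|\delta_0-D\psi\|_{-s}\,a_n+o(1).$$
Lemma B.1(i), (iii) and (7) give the second assertion. Since $\|Qv_n\|\le\|v_n-N^*q_n\|$, they also give the upper half of the first.

*Lower bound.* Choose $q_n'$ with $N^*q_n'-P_rv_n\to0$, and put $\nu_n=r_n\delta_{\partial\Omega}-\mathcal N'q_n'$. Then $U^*\nu_n=Qv_n+o(1)\rightharpoonup0$. Since $U^*$ is bounded below, $\nu_n\rightharpoonup0$. Hence $\|\nu_n\|_{-s}=\|Qv_n\|+o(1)$ by (4). By (6), $q_n'$ is bounded in $H^{s-2}(\Omega)^*$.

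Test $\nu_n$ against $w_n=\chi[\varphi,\Lambda^{1-2s}r_n]$. Lemma B.2 gives $\|w_n\|_s=\|\varphi\|_sa_n+o(1)$. It also gives $\mathcal Nw_n\to0$ in $H^{s-2}(\Omega)$, because $D\varphi=0$ for $y>0$. The trace of $w_n$ is $\Lambda^{1-2s}r_n$. Therefore
$$a_n^2+o(1)=\langle\nu_n,w_n\rangle\le\|Qv_n\|\,\|\varphi\|_s\,a_n+o(1).$$
It follows that $\|Qv_n\|\ge a_n/\|\varphi\|_s-o(1)$. By Lemma B.1 and (7), the right side is $\sin\alpha_s\|v_n\|-o(1)$. ∎

**Proof of Theorem 4.2.** Positivity of $\alpha$ follows from (6). The limit follows from Lemma B.3, since the range of $B^*$ is dense in $V_b$. As $d\ge2$, the space $V_b$ contains an infinite orthonormal sequence. Applying the limit to this sequence gives $\alpha\le\alpha_s$. ∎

### B.2 The angle along gradient descent

For $z>0$, let
$$S_z=z(z+A)^{-1}P_r=z(z+A)^{-1}-Q.$$
Then $0\preceq S_z\preceq I$, and $S_z\to0$ strongly as $z\to0$.

**Lemma B.4.** *If $z_n\to0$ and $\|B^*r_n\|^2+z_n\|r_n\|^2\le C$, then $S_{z_n}B^*r_n\to0$.*

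*Proof.* It suffices to treat subsequences along which $B^*r_n\rightharpoonup v\in V_b$. Choose $r_n'$ with $B^*r_n'\to v$, slowly enough that $z_n\|r_n'\|^2\to0$. Then $S_{z_n}B^*r_n'\to0$. Subtracting $r_n'$, we may assume $v_n=B^*r_n\rightharpoonup0$.

For every $\eta>0$,
$$\|\Lambda^{-3/2}r\|^2\le\eta\|r\|^2+C_\eta\|\Lambda^{1/2-s}r\|^2.$$
Hence $z_n\|\Lambda^{-3/2}r_n\|^2\to0$. We also have
$$\|S_zv\|^2\le\langle S_zv,v\rangle=\min_q\big\{\|v-N^*q\|^2+z\|q\|^2\big\}-\|Qv\|^2.$$
Inserting the functions $q_n$ of Lemma B.3 gives $\limsup\|S_{z_n}v_n\|^2\le C\varepsilon$ for every $\varepsilon\in(0,1)$. ∎

**Proof of Theorem 4.4.** Take any sequence of boundary data, with $\delta$-active steps $t\to\infty$. It suffices to prove convergence along this sequence, whose index we suppress. Put $\rho=\sqrt{E(t)/t}$.

Let $\varrho$ be the spectral measure of $JJ^*$ at $Y$. Then
$$\nabla\mathcal L(\theta_t)=-(I-\lambda M)^tJ^*Y,\quad E(t)=\int\frac{d\varrho(x)}{1+tx},\quad\|\nabla\mathcal L(\theta_t)\|^2=\int x(1-\lambda x)^{2t}d\varrho(x).\tag{8}$$
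Also $2\mathcal L(\theta_t)=\int(1-\lambda x)^{2t}d\varrho\le CE(t)$.

*Step 1: the normalized gradients are weakly null.* By the spectral theorem, $G=\nabla\mathcal L(\theta_t)/\rho$ satisfies $\|G\|\le C$ and $\|MG\|\le C/t$. Since $G\perp\ker M$, we get $G\rightharpoonup0$. Its $V_b$-component in the closed direct sum $V_r+V_b$ is $v=\nabla\mathcal L_b(\theta_t)/\rho$. Hence $v\rightharpoonup0$.

Steps 2–4 prove that $P_rG\to0$. They do not use activity.

*Step 2: reduction to $f=0$.* Suppose $f\ne0$. Fix $\bar\theta$ with $J\bar\theta=(\sqrt{\omega_r}f,0)$. Its contribution to the gradient is $-(I-\lambda M)^tM\bar\theta$, which is $o(1/t)$ by dominated convergence.

Uniformly in $g$, we have $E(t)\ge c/t$, so this contribution is $o(\rho)$. Moreover, $\sqrt{E(t)}$ is a norm in $Y$, and its value at $J\bar\theta$ is at most $\|\bar\theta\|/\sqrt t$. Removing $f$ therefore increases $\rho$ by at most a constant factor. So it suffices to prove $P_rG\to0$ when $f=0$.

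*Step 3: resolvents.* Fix $\zeta>0$ and put $z=\zeta/t$. Let
$$\theta^z=(z+M)^{-1}J^*Y,\qquad r=\sqrt{\omega_b}\,g-B\theta^z.$$
The point $\theta^z$ attains $E(t/\zeta)\le\max(1,\zeta)E(t)$. Hence $z\|r\|^2+\|z\theta^z\|^2\le C\rho^2$.

The normal equation is $(z+A)\theta^z=B^*r$. Applying $Q$ gives $QB^*r=zQ\theta^z$, so
$$\|B^*r\|\le\|z\theta^z\|/\sin\alpha\le C\rho.$$
Thus Lemma B.4 applies to $r/\rho$. Since $P_r(z\theta^z)=S_zB^*r$, we obtain
$$P_r(\zeta+tM)^{-1}J^*Y=o(\rho).\tag{9}$$
Taking $\zeta=1$ in the bound on $z\theta^z$ also gives $\|(1+tM)^{-1}J^*Y\|\le\rho$.

*Step 4: from resolvents to gradient descent.* The span of the functions $(1+x)/(\zeta+x)$, $\zeta>0$, contains $1/(\zeta+x)$ for every $\zeta\ne1$. By the Stone–Weierstrass theorem, its uniform closure contains $(1+x)e^{-\lambda x}$. Also, $(1+x)\big((1-\lambda x/t)^t-e^{-\lambda x}\big)\to0$ uniformly on $[0,t/\lambda]$.

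Given $\varepsilon>0$, there are therefore finitely many $c_i,\zeta_i$ such that, for all large $t$,
$$\Big|(1-\lambda x/t)^t-\sum_i\frac{c_i}{\zeta_i+x}\Big|\le\frac\varepsilon{1+x}\qquad(0\le x\le t/\lambda).$$
Substitute $x=tM$ and apply the result to $J^*Y$. By Step 3, $\limsup\|P_rG\|\le\varepsilon$. Hence $P_rG\to0$.

*Step 5: the angle.* We now have
$$\nabla\mathcal L_r(\theta_t)/\rho=P_rG-P_rv=-P_rv+o(1),\qquad G=Qv+o(1).$$
Activity gives $\|G\|\ge\sqrt\delta$, so $\|v\|$ is bounded away from zero. By Step 1 and Theorem 4.2, $\|P_rv\|/\|v\|\to\cos\alpha_s>0$. Since $\langle P_rv,v\rangle=\|P_rv\|^2$, it follows that $R_t\to\cos\alpha_s$ and $\cos\phi_t\to-\cos\alpha_s$. ∎

**Proof of Corollary 4.5.** Put
$$\tilde E(t)=\sum_jg_j^2\min(1,\mu_j^{2s-1}/t)\asymp\min_h\big\{\|h-g\|^2+\|\Lambda^{s-1/2}h\|^2/t\big\}.$$
The trace theorem gives $E\ge c\tilde E$. Solving the Dirichlet problem with data $(f,h)$ gives $E\le C(\tilde E+1/t)$.

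Fix $K>1$. In the integral (8) for $E(t)$, the range $tx\le1/K$ contributes at most $2E(Kt)$. The range $tx\ge K$ contributes at most $2E(t/K)/K$. On the remaining range, $tx(1-\lambda x)^{2t}\ge c_K$ for large $t$. Therefore
$$t\|\nabla\mathcal L(\theta_t)\|^2\ge c_K\big(E(t)-2E(Kt)-2E(t/K)/K\big).$$

In case (a), dyadic summation gives $E(t)\asymp t^{-p}$ with $p=2\gamma/(2s-1)\in(0,1)$. In particular, the loss tends to zero.

In case (b), within the stated window, $E(t)\ge c\eta$, $E(Kt)\le C/(K\eta)$ and $E(t/K)\le C$.

In both cases, a large fixed $K$ makes the bracket at least $E(t)/2$. The steps in question are thus $\delta$-active for a fixed $\delta>0$, and Theorem 4.4 applies. ∎

### B.3 Smooth activations

**Proof of Theorem 4.6.** Define $\tau_0$ by $\sinh\tau_0=\pi/2$, and put $\zeta=\tanh\tau_0<1$. Let
$$\Phi_l(y)=\frac1{2\pi}\int_0^{2\pi}\Phi\big(e^{-y}(\cos\psi,\sin\psi)\big)e^{-il\psi}d\psi,$$
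and let $u_l(y)$ be the corresponding Fourier coefficient of $u_\theta$. Throughout, $l$ is large.

*Step 1: an analytic bound.* Let $y\in\mathbb C$ with $|y|\le l^{-1/2}$, and put $\tau=\tau_0+\zeta\operatorname{Re}y-1/l$. For $|\operatorname{Im}\psi|\le\tau$,
$$|\operatorname{Im}(e^{-y}\cos\psi)|\le e^{-\operatorname{Re}y}\big(\sinh^2\tau+\sin^2\operatorname{Im}y\big)^{1/2}\le\frac\pi2e^{-1/(2l)}.$$
The second inequality uses the concavity of $\log\sinh$ and $\sinh\tau\ge1$.

The poles of $\tanh$ have imaginary part of modulus at least $\pi/2$. So the features are holomorphic and $O(l^2)$ on this strip. Shifting the contour to $\operatorname{Im}\psi=-\tau$ gives
$$\|e^{\zeta ly}\Phi_l(y)\|\le Cl^2e^{-l\tau_0}\qquad(|y|\le l^{-1/2}).\tag{10}$$

*Step 2: high boundary modes are expensive.* Fix $n$. Take the $n$-th finite difference, with step $1/l$, of $e^{\zeta ly}u_l(y)$. By (10) and Cauchy's estimates,
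$$\Big|\sum_{j=0}^n(-1)^{n-j}\binom nje^{\zeta j}u_l(j/l)\Big|\le C_nl^{2-n/2}e^{-l\tau_0}\|\theta\|.$$

The function $h(y)=u_l(y)-u_l(0)e^{-ly}$ is bounded on $[0,\infty)$ and vanishes at $0$. It solves $h''-l^2h=e^{-2y}(\Delta u_\theta)_l$. The Green's function of this problem is bounded by $e^{-l|y-y'|}/(2l)$. Hence $|h|\le l^{-3/2}\|\Delta u_\theta\|_{L^2}$.

The term $u_l(0)e^{-ly}$ contributes $u_l(0)(e^{\zeta-1}-1)^n$ to the sum above. Since $\zeta\ne1$,
$$|u_l(0)|\le C_n\big(l^{2-n/2}e^{-l\tau_0}\|\theta\|+l^{-3/2}\|\Delta u_\theta\|_{L^2}\big).\tag{11}$$

*Step 3: the boundary gradient detects these modes.* Let $\hat\sigma_l(b)$ be the $l$-th Fourier coefficient of $\tanh(\cos\psi+b)$. For $b=0$, the nearest poles in the lower half-plane are $\pm\pi/2-i\tau_0$, with residues $\mp1/\cosh\tau_0$. For odd $l$, this gives
$$|\hat\sigma_l(0)|=\big(2/\cosh\tau_0+o(1)\big)e^{-l\tau_0}.$$
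The contour shift of Step 1 gives $|\hat\sigma_l'(b)|\le Cl^2e^{-l\tau_0}$. Integrating $|\hat\sigma_l|^2$ over $|b|\le c/l^2$ yields $\|\Phi_l(0)\|\ge cl^{-1}e^{-l\tau_0}$.

The kernel is rotation invariant, so the vectors $\Phi_l(0)$ are mutually orthogonal. Consequently, for odd $l$,
$$\|\nabla\mathcal L_b(\theta)\|\ge c\,l^{-1}e^{-l\tau_0}\,|u_l(0)-\hat g_l|.\tag{12}$$

*Step 4: the iterates.* By (3), each step lowers $\mathcal L$ by at least $\frac\lambda2\|\mathbf d_t\|^2$. Hence
$$\sum_t\|\mathbf d_t\|^2<\infty,\qquad\|\theta_t\|\le C\sqrt t,\qquad\|\Delta u_{\theta_t}\|_{L^2}\le C.$$

Fix $p>0$. Let $l$ be the least odd positive integer with $e^{-l\tau_0}\sqrt t\le l^{p+3}$. For large $t$, we have $l\asymp\log t$, and minimality gives $e^{-l\tau_0}\sqrt t\ge cl^{p+3}$. Taking $n\ge2p+14$ in (11) gives $|u_l(0)|\le Cl^{-3/2}=o(|\hat g_l|)$. By (12), for all large $t$,
$$\|\nabla\mathcal L_b(\theta_t)\|\ge(\log t)^p/\sqrt t.\tag{13}$$

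Projecting $\mathbf d_t$ onto the bisector of the two gradients shows that
$$\|\mathbf d_t\|\ge\tfrac12\|\nabla\mathcal L_b\|\cos(\phi_t/2)\ge\|\nabla\mathcal L_b\|\,\frac{\pi-\phi_t}{2\pi}.$$
Therefore $\sum_{t\ge2}(\pi-\phi_t)^2(\log t)^{2p}/t<\infty$. Kronecker's lemma gives the first assertion.

For gradient descent, (8) gives $\|\nabla\mathcal L(\theta_t)\|\le C/\sqrt t$. By (13), this is $o(\|\nabla\mathcal L_b(\theta_t)\|)$. Hence $\phi_t\to\pi$ and $R_t\to1$.

*Step 5: the loss tends to zero.* By the spectral theorem, it suffices to show that $J^*$ is injective. Suppose $J^*(q,r)=0$, and absorb the weights into $q,r$. Then $\nu=\Delta q+r\delta_{\partial\Omega}$ annihilates $\tanh(w\cdot x+b)$ for all unit $w$ and $|b|\le b_0$. By analyticity, it does so for all real $b$.

Differentiate in $b$ and take the Fourier transform. The transform of $\tanh'$ has no real zeros, so $\hat\nu=0$. Testing $\nu$ against harmonic polynomials gives $r=0$. Then $q$ is harmonic on $\mathbb R^2$ with compact support, so $q=0$. ∎

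**Proof of Theorem 4.7.** The map $\Phi$ is $C^n$. Taking difference quotients shows that $V_b$ contains $\partial_1^j\Phi(0)$ for $j\le n$. Likewise, $V_r$ contains $(\mathcal D\mathcal N\Phi)(0)$ for every constant-coefficient operator $\mathcal D$ such that $\mathcal D\mathcal N$ has order at most $n$.

For $v\in\mathbb C^2$, the chain rule gives
$$\partial_v^n\Phi(0)=\big(T_1[Wv]^n,\ T_2[Wv]^{n-1}\otimes v\big),\tag{14}$$
where $T_1,T_2$ are symmetric multilinear maps depending only on $\vartheta$.

*Convection.* For the unit vector $v=(1,-\beta)/\sqrt{1+\beta^2}$,
$$\partial_1=(1+\beta^2)^{-1/2}\partial_v+\beta(1+\beta^2)^{-1}\mathcal N.$$
Thus $\partial_1^n\Phi(0)-(1+\beta^2)^{-n/2}\partial_v^n\Phi(0)\in V_r$. By (14) and the rotation invariance of $W$, the two derivatives have equal norms. This proves the bound.

*Helmholtz.* Put $Z_\pm=\partial_1\pm i\partial_2$. Since $Z_++Z_-=2\partial_1$ and $Z_+Z_-=\Delta$, we can write
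$$2^{-n}(Z_+^n+Z_-^n)=p(\partial_1,\Delta),\qquad p(X,S)=X^n+\sum_{j\ge1}p_jX^{n-2j}S^j.$$
The vector $h=p(\partial_1,-\kappa^2)\Phi(0)$ is a nonzero element of $V_b$. It differs from $h'=2^{-n}(Z_+^n+Z_-^n)\Phi(0)$ by an element of $V_r$.

Let $\Pi$ project the first component in (14) onto the $n$-th Wiener chaos of $W$, and the second onto the $(n-1)$-th. This orthogonal projection annihilates all derivatives of $\Phi$ at $0$ of order below $n$. Wick's formula [25, Ch. 3] gives a constant $c_n\ge0$ with
$$\big\langle\Pi\partial_v^n\Phi(0),\Pi\partial_{v'}^n\Phi(0)\big\rangle=c_n\,(v\cdot\overline{v'})^n.$$

For $v=(1,\pm i)$ we have $v\cdot v=0$. All self-contractions in (14) then vanish, so $\Pi h'=h'$. Hence
$$\|h'\|^2=4^{-n}\cdot2\cdot2^nc_n=2^{1-n}c_n,\qquad\|h\|^2\ge\|\Pi h\|^2=c_n.$$
This proves the bound.

*Tanh networks.* The required derivatives are bounded by polynomials in the Gaussian parameters, so only linear independence needs proof. Suppose $\sum_ja_j\partial_1^j\Phi(0)=0$. A neuron $\psi$ of the last hidden layer is a component of $\Phi$. By continuity, $\sum_ja_j\partial_1^j\psi(0)=0$ for all parameter values.

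Scaling $W$ shows that each term vanishes separately. Shifting the first-layer biases moves the origin along the axis. If some $a_j\ne0$, then $\psi$ is a polynomial on the axis for all parameter values. Being bounded, it would always be constant there, which is false. ∎

**Proof of Corollary 4.8.** The proof of Theorem 4.4 gives $P_r\nabla\mathcal L=o(\|\nabla\mathcal L\|)$. So the edge of $\mathbf G_t$ orthogonal to $\nabla\mathcal L_r$ differs from $\nabla\mathcal L$ by $o(\|\nabla\mathcal L\|)$. The sector has opening $\alpha_s+o(1)$. Projection selects its nearest point to $\nabla\mathcal L$, and Center selects its bisector. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 5.1.** For the Matérn kernel, $U$ is restriction from $H^s(\mathbb R^d)$, and (4) follows from Rellich's theorem.

For ReLU powers, let $\nu\in C_c^\infty(\Omega)$ and $s_j=j+(d+1)/2$. Define
$$I_j(\nu)=\int_{S^{d-1}}\int_{-b_0}^{b_0}\big|\langle\nu,(w\cdot x+b)_+^j\rangle\big|^2\,db\,dw.$$

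Suppose first that $\nu$ annihilates polynomials of degree at most $j$. Then the pairing vanishes for $|b|\ge b_0$, and its $(j+1)$-th derivative in $b$ is $j!$ times the Radon transform of $\nu$. The Fourier slice theorem gives
$$I_j(\nu)=c\int|\xi|^{-2s_j}|\hat\nu(\xi)|^2d\xi=c_j\|\nu\|_{-s_j}^2+O\big(\|\nu\|_{-s_j-1}^2\big).$$
For $|\xi|\le1$ we used $|\hat\nu(\xi)|\le C|\xi|^{j+1}\|\nu\|_{-s_j-1}$.

A general $\nu$ reduces to this case by a smooth correction of finite rank. Thus $I_j$ extends boundedly to $H^{-s_j}_{\bar\Omega}$, and $I_j(\nu_n)-c_j\|\nu_n\|_{-s_j}^2\to0$ along weakly null sequences.

Up to a constant factor,
$$\|U^*\nu\|^2=I_k(\nu)+k^2\Big(I_{k-1}(\nu)+\sum_iI_{k-1}(x_i\nu)\Big).$$
Put $s=s_{k-1}$. The first term tends to zero along weakly null sequences in $H^{-s}_{\bar\Omega}$. The commutator of $(1-\Delta)^{-s}$ with a smooth compactly supported function has order $-2s-1$. Hence (4) holds with $m$ proportional to $\sqrt{1+|x|^2}$.

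If $U^*\nu=0$, then the Radon transform of $\nu$ vanishes, so $\nu=0$. Now suppose $\|\nu_n\|_{-s}=1$ and $U^*\nu_n\to0$. Injectivity gives $\nu_n\rightharpoonup0$, which contradicts (4). Thus $U^*$ is bounded below, and $U$ is onto. ∎

**Proof of Proposition 5.2.** For a neuron $p=(a,w,b)$ with output $u_p$, put
$$F(p)=\big(\sqrt{\omega_r}\,\mathcal Nu_p,\ \sqrt{\omega_b}\,u_p|_{\partial\Omega}\big)\in L^2(\Omega)\times L^2(\partial\Omega).$$
This map is $C^1$ on $\{w\ne0\}$. For $k=3$, this uses the continuity in $L^2(\Omega)$ of $(w,b)\mapsto1_{w\cdot x+b>0}$.

The residual is $e_t=n^{-1/2}\sum_iF(p_i^t)-Y$, with $e_0=-Y$. The update is
$$p_i^{t+1}=p_i^t-\lambda n^{-1/2}DF(p_i^t)^*e_t.$$
By induction on $t$, the residual is bounded uniformly in $n$, and every neuron moves by $O(n^{-1/2})$. Uniform continuity of $DF$ on compact sets gives
$$e_{t+1}=e_t-\lambda K_ne_t+o(1),\qquad K_n=\frac1n\sum_iDF(p_i^0)DF(p_i^0)^*.$$

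By the strong law of large numbers, $K_n\to JJ^*$ almost surely in Hilbert–Schmidt norm. Hence $e_t$ converges to the residual of the kernel model. Up to $o(1)$, the squared norms and the inner product of the two gradients are the quadratic forms of $e_t$ in the blocks of $K_n$. They therefore converge as well. ∎
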